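\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{{S_0}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normBig}[1]{\Big\lVert#1\Big\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

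\begin{document}

\title{A Simple Proof of the Gabor Truncation Theorem\\
for Sampling of Short Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sub-Nyquist sampling scheme of Matusiak and Eldar rests on a bound for
the error made in truncating the Gabor series of a time limited,
essentially bandlimited signal. Their proof replaces both the signal and
the window by bandlimited approximations, and quotes a density theorem and
operator bounds for the Feichtinger algebra. We prove the theorem, with the
same hypotheses and the same constant, from one elementary inequality. Up
to an explicit factor, the energy in a frequency channel is at most the
probability that the difference of two random frequencies falls in that
channel. The theorem is then a union bound. Neither function is
approximated, and no result of Gabor theory is quoted. We also give a
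self-contained derivation of the resulting error bound for recovering
multipulse signals from noisy compressed samples.
\end{abstract}


\section{Introduction}

A nonzero signal of finite duration has unbounded spectrum, so a sampling
system with finitely many channels must in general discard part of it. If
the samples are Gabor coefficients taken with a compactly supported window,
then only finitely many time positions contribute, and the whole loss comes
from the omitted high frequencies. The size of this loss determines how
many channels are needed.

Matusiak and Eldar \cite[Theorem~III.1]{ME} bounded the loss for windows in
the Feichtinger algebra $\SO$. They combined their bound with compressed
sensing (CS) to sample streams of pulses, of unknown shapes and positions,
below the Nyquist rate. Their theorem extends one of Feichtinger and
Zimmermann \cite{FZ98}, and estimates of this type go back to Daubechies
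\cite{D90}.

The arguments in \cite{ME}, \cite{D90} and the later work \cite{DV} all
split the signal into a localized part and a remainder, and treat the two
separately. The remainder is controlled by the boundedness of the Gabor
analysis operator. The localized part needs a second argument, based either
on pointwise decay conditions for the window \cite{D90}, \cite{DV}, or on
approximating the window by a bandlimited one \cite{ME}.

In this paper we show that the splitting and the second argument can both
be dropped. The classical periodization proof of boundedness, carried out
for one frequency channel at a time, already shows where the energy of the
coefficients lies. Summing over all channels gives boundedness, and summing
over the omitted channels gives the theorem. The tools are basic properties
of the Fourier transform and the inequalities of Bessel and
Cauchy--Schwarz.

Section~\ref{sec:problem} fixes the notation and describes the results.
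Section~\ref{sec:gabor} states the theorem and compares the two proofs.
Section~\ref{sec:recovery} applies it to multipulse signals, and
Section~\ref{sec:related} discusses the origin of the ideas used. The
complete proof of the theorem is Appendix~\ref{app:main}.
Appendix~\ref{app:cs} is needed only for Section~\ref{sec:recovery}.


\section{Problem Formulation and Main Results}\label{sec:problem}

\subsection{Notation}

On $L_2(\R)$ we write $\inner{f}{h}=\int f\overline{h}$ and
$\widehat f(\om)=\int f(t)e^{-2\pi i\om t}\,dt$. Translation and modulation
are $T_xh(t)=h(t-x)$ and $M_\eta h(t)=e^{2\pi i\eta t}h(t)$. The Gaussian
$\varphi(t)=e^{-\pi t^2}$ satisfies $\widehat\varphi=\varphi$ and
$\int\varphi=1$. For $h\in L_2(\R)$ put
\begin{equation*}
V_\varphi h(x,\eta)=\inner{h}{M_\eta T_x\varphi},\qquad
m_h(\eta)=\int\abs{V_\varphi h(x,\eta)}\,dx,\qquad
\norm{h}_\SO=\int m_h(\eta)\,d\eta .
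\end{equation*}
The space $\SO$ consists of those $h$ for which this norm is finite. The
normalization is that of \cite{ME}.

For a matrix $\bZ$, the Frobenius norm is $\norm{\bZ}_2$, and
$\norm{\bZ}_{2,1}$ is the sum of the Euclidean norms of the rows. The same
sum with the $S$ largest rows omitted is $\sigma_S(\bZ)$. The restricted
isometry constant $\delta_S(\bC)$ is the least $\delta$ such that
$\big|\norm{\bC\mathbf u}_2^2-\norm{\mathbf u}_2^2\big|
\le\delta\norm{\mathbf u}_2^2$ for all complex vectors $\mathbf u$ with at
most $S$ nonzero entries.

\subsection{Problem Formulation}

We consider signals $f\in L_2(\R)$ such that
\begin{equation}\label{eq:model}
\operatorname{supp}f\subseteq[-\beta/2,\beta/2],\qquad
\int_{\abs\om>\Om/2}\abs{\widehat f(\om)}^2\,d\om
\le\eps_\Om^2\norm f_2^2 .
\end{equation}
The task is to approximate every such $f$ using one finite set of Gabor
coefficients, with relative error at most
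$\widetilde C_0(\eps_\Om+\eps_B)$. Here $\eps_B>0$ is prescribed, and
$\widetilde C_0$ is the constant of \cite{ME}, recalled in
Theorem~\ref{thm:main}.

\subsection{Main Results}

Let $g$ be the Gabor window and $b$ the frequency step. For $f\neq0$,
regard $\abs{\widehat f}^2/\norm f_2^2$ and $m_g/\norm g_\SO$ as the
densities of two independent random frequencies $X$ and $Y$.
Lemma~\ref{lem:key} bounds the energy of the coefficients at frequency $bl$
by an explicit multiple of $\Pr(\abs{X-Y-bl}<b/2)$. Hence the series $f_L$
that keeps the $L$ central frequencies, with $L$ odd, satisfies
\begin{equation*}
\norm{f-f_L}_2^2\le\widetilde C_0^2\,\norm f_2^2\,
\Pr\big(\abs{X-Y}>Lb/2\big).
\end{equation*}
If $\Pr(\abs Y>B/2)\le\eps_B^2$ and $Lb\ge\Om+B$, then the probability on
the right is at most $\eps_\Om^2+\eps_B^2$. This gives the theorem of
\cite{ME}, with $\eps_\Om+\eps_B$ replaced by the smaller quantity
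$(\eps_\Om^2+\eps_B^2)^{1/2}$. Corollary~\ref{cor:recovery} adds the terms
due to noise and mismodeling when the coefficients are recovered by CS.


\section{Approximation using Gabor frames}\label{sec:gabor}

\subsection{Gabor Preliminaries}

For $a,b>0$ and $k,l\in\Z$ we abbreviate
\begin{equation*}
h_{k,l}=M_{bl}T_{ak}h,\qquad C_{a,b}=(1+1/a)^{1/2}(1+1/b)^{1/2}.
\end{equation*}
As in \cite{ME}, the window $g\in\SO$ is supported on
$[-\alpha/2,\alpha/2]$, and $\{g_{k,l}\}$ is a frame with $a=\mu\alpha$,
$b=1/\alpha$ and $0<\mu<1$. Let $\ga\in\SO$ be any dual window, which means
that
\begin{equation}\label{eq:expansion}
f=\sum_{k,l\in\Z}z_{k,l}\,\ga_{k,l},\qquad z_{k,l}=\inner{f}{g_{k,l}},
\end{equation}
for all $f\in L_2(\R)$. The dual need not be canonical or compactly
supported. Put $K_0=\lceil(\beta+\alpha)/(2a)\rceil-1$. If $f$ satisfies
\eqref{eq:model} and $\abs k>K_0$, then $a\abs k\ge(\beta+\alpha)/2$. The
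supports of $f$ and $g_{k,l}$ then share at most one point, so
$z_{k,l}=0$.

\subsection{Truncated Gabor Series}

\begin{theorem}[{cf.\ \cite[Theorem~III.1]{ME}}]\label{thm:main}
Let $g$ and $\ga$ be as above. For every $\eps_B>0$ there is an
$L_0<\infty$, depending only on $g$, $b$, $\Om$ and $\eps_B$, such that
every $f$ satisfying \eqref{eq:model} obeys
\begin{equation*}
\normBig{f-\sum_{\abs k\le K_0}\sum_{\abs l\le L_0}z_{k,l}\,\ga_{k,l}}_2
\le\widetilde C_0\,(\eps_\Om^2+\eps_B^2)^{1/2}\norm f_2
\le\widetilde C_0\,(\eps_\Om+\eps_B)\norm f_2 ,
\end{equation*}
where $\widetilde C_0=C_{a,b}^2\norm\ga_\SO\norm g_\SO$. Specifically, it
suffices to choose $B$ and then $L_0$ so that
\begin{equation}\label{eq:choice}
\int_{\abs\eta>B/2}m_g(\eta)\,d\eta\le\eps_B^2\norm g_\SO
\qquad\text{and}\qquad (2L_0+1)\,b\ge\Om+B .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

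\begin{remark}\label{rem:cutoff}
The text following the theorem in \cite{ME} measures the bandwidth of $g$
differently from \eqref{eq:choice}, and this can give a smaller cutoff. It
takes $g_c$ bandlimited to $[-B/2,B/2]$ with
$\norm{g-g_c}_\SO\le\eps_B\norm g_\SO$, and sets
$L_0=\lceil(\Om+B)/(2b)\rceil-1$. This cutoff remains available. Let $f_c$
be the projection of $f$ onto the band $[-\Om/2,\Om/2]$. For $\abs l>L_0$
the spectra of $f_c$ and $(g_c)_{k,l}$ share at most one point, so
\begin{equation*}
z_{k,l}=\inner{f-f_c}{g_{k,l}}+\inner{f_c}{(g-g_c)_{k,l}} .
\end{equation*}
The bounds \eqref{eq:bessel} of Appendix~\ref{app:main} now give an error
of at most $\widetilde C_0(\eps_\Om+\eps_B)\norm f_2$. This is the
splitting of \cite{ME}, rearranged so that no bound on $\norm{g_c}_\SO$ is
needed. It plays no part in the proof of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Method Comparison}

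Table~\ref{tab:comparison} lists what each proof requires. The argument in
\cite{ME} is brief because its analytic content, including the constant
$C_{a,b}$, lies in the results it quotes. Appendix~\ref{app:main} includes
that content. Everything up to \eqref{eq:bessel} amounts to a proof of the
operator bounds that \cite{ME} takes as given, and the only further step is
a union bound.

\begin{table}[ht]\centering
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\begin{tabular}{l||c|c}
 & \textbf{Proof in \cite{ME}} & \textbf{Appendix~\ref{app:main}}\\
\hline\hline
analysis and synthesis bounds for $\SO$ & quoted & proved\\ \hline
density of bandlimited functions in $\SO$ & quoted & not used\\ \hline
auxiliary bandlimited signal and window & both used & neither used\\ \hline
splitting of the coefficients & used & not used
\end{tabular}
\end{table}


\section{Recovery of multipulse signals}\label{sec:recovery}

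We now derive the reconstruction bounds that \cite{ME} draws from the
theorem. A signal is called multipulse if it is a sum of $N$ square
integrable pulses, each supported on an interval of length at most $W$.

\subsection{Sampling System}

Take $\alpha=W$ and $S=\lceil2/\mu\rceil N$, and choose $L_0$ by either
\eqref{eq:choice} or Remark~\ref{rem:cutoff}. Let $\bZ$ be the $K\times L$
matrix of the retained coefficients $z_{k,l}$, where $K=2K_0+1$ and
$L=2L_0+1$. Given matrices $\bC=(c_{mk})$ and $\bD=(d_{jl})$, channel
$(j,m)$ of the system in \cite{ME} integrates $f$ against
$\sum_{k,l}d_{jl}c_{mk}\overline{g_{k,l}}$. With additive noise
$\widetilde\bN$, the samples therefore form the matrix
\begin{equation*}
\bY=\bD(\bC\bZ)^T+\widetilde\bN .
\end{equation*}

\subsection{Signal Recovery}

Suppose that $\bD$ has full column rank, with pseudoinverse $\bD^\dagger$.
Then $\bX=(\bD^\dagger\bY)^T$ equals $\bC\bZ+\bN$, where
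$\bN=(\bD^\dagger\widetilde\bN)^T$. Let $\widetilde\bZ$ be any solution of
\begin{equation}\label{eq:min}
\min_{\bV}\norm{\bV}_{2,1}\quad\text{subject to}\quad
\norm{\bC\bV-\bX}_2\le\norm\bN_2 ,
\end{equation}
and put $\widetilde f=\sum_{k,l}\widetilde z_{k,l}\,\ga_{k,l}$.

\begin{corollary}\label{cor:recovery}
If $f$ satisfies \eqref{eq:model} and $\delta=\delta_{2S}(\bC)<1/\sqrt2$,
then
\begin{equation}\label{eq:recovery}
\norm{f-\widetilde f}_2\le\widetilde C_0(\eps_\Om+\eps_B)\norm f_2
+\frac{2C_{a,b}\norm\ga_\SO}{1-\sqrt2\,\delta}
\left(\frac{\sigma_S(\bZ)}{\sqrt S}+\sqrt{2(1+\delta)}\,\norm\bN_2\right).
\end{equation}
Moreover, $\sigma_S(\bZ)\le\sqrt K\,C_{a,b}\norm g_\SO\norm{f-f_p}_2$ for
every multipulse signal $f_p$. In particular, $\sigma_S(\bZ)=0$ if $f$ is
multipulse.
\end{corollary}

\begin{proof}
By \eqref{eq:bessel}, $\widetilde f$ differs from the truncated series by
at most $C_{a,b}\norm\ga_\SO\norm{\widetilde\bZ-\bZ}_2$. Since $\bZ$ is
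feasible in \eqref{eq:min}, we have
$\norm{\widetilde\bZ}_{2,1}\le\norm\bZ_{2,1}$ and
$\norm{\bC(\widetilde\bZ-\bZ)}_2\le2\norm\bN_2$. Lemma~\ref{lem:cs} and the
truncation bound give \eqref{eq:recovery}.

A pulse is orthogonal to $g_{k,l}$ unless $ak$ lies in a certain open
interval of length $2W$, which contains at most $\lceil2/\mu\rceil$ points
of $a\Z$. Thus $z_{k,l}=\inner{f-f_p}{g_{k,l}}$ outside at most $S$ rows.
Cauchy--Schwarz over the other rows, followed by \eqref{eq:bessel}, bounds
$\sigma_S(\bZ)$ as claimed.
\end{proof}

This covers the condition $\delta\le\sqrt2-1$ of \cite{ME}. The solution of
\eqref{eq:min} is described there as unique and $S$-sparse. We neither use
nor assert this, and sparsity can fail, for example when $\bC=\bI$,
$\bN=0$ and $\bZ$ is not sparse.

\subsection{Time-Frequency Sparse Signals}

Let $f$ be multipulse, $\widetilde\bN=0$ and $\delta_{2S}(\bC)<1/\sqrt2$.
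In place of full column rank, assume that $\delta_{2P}(\bD)<1/\sqrt2$ for
some $P$. The matrix $\bU=\bZ\bD^T$ has at most $S$ nonzero rows. By
Lemma~\ref{lem:cs}, it is the only minimizer of $\norm\bV_{2,1}$ subject to
$\bC\bV=\bY^T$. Next let $\widetilde\bZ^T$ minimize $\norm\bV_{2,1}$
subject to $\bD\bV=\bU^T$. A second use of the lemma gives
\eqref{eq:recovery} with $\bN=0$, with $\delta=\delta_{2P}(\bD)$, and with
$\sigma_P(\bZ^T)/\sqrt P$ in place of $\sigma_S(\bZ)/\sqrt S$. This is the
estimate of \cite[Section~V]{ME}.


\section{Related work}\label{sec:related}

\subsection{Localization of Gabor Expansions}

Daubechies \cite[Theorem~3.1]{D90} proved a truncation estimate for windows
with polynomial decay in time and frequency. Her proof, which periodizes
after splitting the signal, is the closest in technique to ours. Matusiak
and Eldar attribute their method to \cite[Theorem~3.6.15]{FZ98}. D\"orfler
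and Velasco \cite[Section~4]{DV} treat general regions of the
time-frequency plane through eigenfunctions of localization operators,
assuming polynomial decay of the short-time Fourier transform of the
window.

Both devices in the proof of Lemma~\ref{lem:key} are classical.
Periodization followed by Cauchy--Schwarz is the usual route to upper frame
bounds \cite{D90}, \cite{HW89}, \cite[Chapter~6]{G01}. Inequality
\eqref{eq:local} is a quantitative form of the embedding of $\SO$ in the
Wiener amalgam space \cite{F81}, \cite[Chapter~12]{G01}. Our contribution
is to combine them into a bound for each channel by a product measure,
which yields the theorem and its constant directly.

\subsection{Recovery of Row Sparse Matrices}

For the CS step, \cite{ME} quotes Eldar and Mishali \cite{EM09}, who built
on Cand\`es \cite{C08}. The threshold $1/\sqrt2$ is due to Cai and Zhang
\cite{CZ14}, and a block version was proved by Chen and Li \cite{CL}.
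Lemma~\ref{lem:cs} is therefore not a new result. We prove it so that
Corollary~\ref{cor:recovery} rests on no quoted recovery theorem. The first
paragraph of its proof is standard. Inequality \eqref{eq:dual} is a dual
form of the polytope lemma of \cite{CZ14}, and replaces the convex
decomposition used there.


\section{Conclusions}

One estimate for a single frequency channel gives both the stability of a
Gabor expansion and its truncation error. This proves the theorem of
Matusiak and Eldar, with their constant and for every dual window in $\SO$,
starting from the definition of the $\SO$ norm.


\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:key}
Let $f\in L_2(\R)$, $h\in\SO$ and $a,b>0$. For every $l\in\Z$,
\begin{equation}\label{eq:key}
\sum_{k\in\Z}\abs{\inner{f}{h_{k,l}}}^2\le C_{a,b}^2\norm h_\SO
\iint_{\abs{\om-\eta-bl}<b/2}\abs{\widehat f(\om)}^2\,m_h(\eta)\,d\eta\,d\om .
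\end{equation}
\end{lemma}

\begin{proof}
The function $V_\varphi h(\cdot,\eta)=(M_{-\eta}h)*\varphi$ has $L_1$ norm
$m_h(\eta)$ and Fourier transform
$\xi\mapsto\widehat h(\xi+\eta)\varphi(\xi)$. As $m_h(\eta)$ is finite for
some $\eta$, we may take $\widehat h$ continuous, and then
\begin{equation}\label{eq:point}
\abs{\widehat h(\om)}\,\varphi(\om-\eta)\le m_h(\eta)
\qquad\text{for all }\om,\eta .
\end{equation}
For $c>0$ let $p=\int_{-c/2}^{c/2}\varphi$. Since
$\varphi(c/2+s)\le\varphi(c/2)\varphi(s)$ for $s\ge0$, we have
$1-p\le\varphi(c/2)\le p/c$, and so $1/p\le1+1/c$. Integrating
\eqref{eq:point} over $\abs{\om-\eta}<c/2$ gives
\begin{equation}\label{eq:local}
\abs{\widehat h(\om)}\le(1+1/c)\int_{\abs{\om-\eta}<c/2}m_h(\eta)\,d\eta .
\end{equation}

Now write $\om_j=\om+j/a$ and
$U(\om)=\sum_{j\in\Z}\widehat f(\om_j)\overline{\widehat h(\om_j-bl)}$.
This is the periodization of an integrable function, and by Plancherel's
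theorem
\begin{equation*}
\abs{\inner{f}{h_{k,l}}}=\Big|\int_0^{1/a}U(\om)e^{2\pi iak\om}\,d\om\Big| .
\end{equation*}
Taking $c=1/a$ in \eqref{eq:local} shows that
$\sum_j\abs{\widehat h(\om_j-bl)}\le(1+a)\norm h_\SO$. Hence, by
Cauchy--Schwarz,
\begin{equation*}
\abs{U(\om)}^2\le(1+a)\norm h_\SO
\sum_j\abs{\widehat f(\om_j)}^2\,\abs{\widehat h(\om_j-bl)} .
\end{equation*}
Bessel's inequality on $[0,1/a]$ therefore yields
\begin{equation*}
\sum_k\abs{\inner{f}{h_{k,l}}}^2\le\frac1a\int_0^{1/a}\abs{U(\om)}^2\,d\om
\le(1+1/a)\norm h_\SO
\int_\R\abs{\widehat f(\om)}^2\,\abs{\widehat h(\om-bl)}\,d\om .
\end{equation*}
Applying \eqref{eq:local} with $c=b$ to the last factor gives
\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The strips $\abs{\om-\eta-bl}<b/2$, $l\in\Z$, are disjoint. Summing
\eqref{eq:key} over all $l$, and then taking the adjoint, we obtain
\begin{equation}\label{eq:bessel}
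\Big(\sum_{k,l}\abs{\inner{f}{h_{k,l}}}^2\Big)^{1/2}
\le C_{a,b}\norm h_\SO\norm f_2 ,\qquad
\normBig{\sum_{k,l}w_{k,l}h_{k,l}}_2\le C_{a,b}\norm h_\SO\norm w_{\ell_2}
\end{equation}
for all $f\in L_2(\R)$, $h\in\SO$ and $w\in\ell_2(\Z^2)$.

Since $m_g$ is integrable, we can choose $B$ and $L_0$ as in
\eqref{eq:choice}. On the strips with $\abs l>L_0$ we have
$\abs{\om-\eta}>(L_0+\frac12)b\ge(\Om+B)/2$, so $\abs\om>\Om/2$ or
$\abs\eta>B/2$. Summing \eqref{eq:key} with $h=g$ over these $l$, and using
\eqref{eq:model} and \eqref{eq:choice}, gives
\begin{equation*}
\sum_{\abs l>L_0}\sum_k\abs{z_{k,l}}^2
\le C_{a,b}^2\norm g_\SO^2\,(\eps_\Om^2+\eps_B^2)\norm f_2^2 .
\end{equation*}
As $z_{k,l}=0$ for $\abs k>K_0$, the truncation error in
\eqref{eq:expansion} is $\sum_{\abs l>L_0}\sum_kz_{k,l}\ga_{k,l}$. The
second bound in \eqref{eq:bessel}, with $h=\ga$, finishes the proof.
\end{proof}


\section{Stable recovery of $\bZ$}\label{app:cs}

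For a set $T$ of row indices, $\bH_T$ denotes $\bH$ with all other rows set
to zero. Inner products of matrices are Frobenius inner products. When
fewer than $S$ rows are available, ``the $S$ largest rows'' means all of
them.

\begin{lemma}\label{lem:cs}
Let $\delta=\delta_{2S}(\bC)<1/\sqrt2$ and
$\norm{\bZ+\bH}_{2,1}\le\norm\bZ_{2,1}$. Then
\begin{equation*}
(1-\sqrt2\,\delta)\norm\bH_2\le
\frac{2\sigma_S(\bZ)}{\sqrt S}+\sqrt{2(1+\delta)}\,\norm{\bC\bH}_2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $R$ and $T$ index the $S$ largest rows of $\bZ$ and $\bH$,
respectively, and put
\begin{equation*}
u=\norm{\bH_T}_2,\qquad e=2\sigma_S(\bZ)/\sqrt S,\qquad v=u+e,\qquad
r=(u^2+v^2)^{1/2}.
\end{equation*}
The hypothesis and the triangle inequality give
$\norm{\bH_{R^c}}_{2,1}\le\norm{\bH_R}_{2,1}+2\sigma_S(\bZ)$. Replacing $R$
by $T$ can only lower the left side and raise the right side. The row norms
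$x_k$ of $\bH$ thus satisfy
\begin{equation}\label{eq:rows}
\sum_{k\notin T}x_k\le\sqrt S\,v,\qquad
x_k\le u/\sqrt S\le v/\sqrt S\quad(k\notin T).
\end{equation}
In particular $\sum_{k\notin T}x_k^2\le v^2$, so $\norm\bH_2\le r$.

Let $\bG=(\bI-\bC^*\bC)\bH_T$ have row norms $y_k$. Let $T'$ index its $S$
largest rows outside $T$, and let $\tau$ be the largest $y_k$ outside
$T\cup T'$, or zero if there is none. Either $\abs{T'}=S$ or $\tau=0$, so
\eqref{eq:rows} gives
\begin{equation}\label{eq:dual}
\sum_{k\notin T}x_ky_k\le\tau\sqrt S\,v+\frac v{\sqrt S}\sum_{k\in T'}(y_k-\tau)
=\frac v{\sqrt S}\sum_{k\in T'}y_k\le v\norm{\bG_{T'}}_2 .
\end{equation}
The principal submatrix of the Hermitian matrix $\bI-\bC^*\bC$ indexed by
$T\cup T'$ has operator norm at most $\delta$. Therefore
\begin{equation*}
\abs{\inner{\bG}{\bH}}\le u\norm{\bG_T}_2+v\norm{\bG_{T'}}_2
\le r\norm{\bG_{T\cup T'}}_2\le\delta ru .
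\end{equation*}
Since $u^2=\inner{\bG}{\bH}+\inner{\bC\bH_T}{\bC\bH}$, it follows that
$u\le\delta r+\sqrt{1+\delta}\,\norm{\bC\bH}_2$. Substituting this in
$r\le\sqrt2\,u+e$ and using $\norm\bH_2\le r$ proves the lemma.
\end{proof}


\end{document}
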